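\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\operatorname{size}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\NSGD}{\textsf{Noisy-SGD}}

\title{Privacy Amplification by Iteration Is Universal:\\ More Checkpoints without More Privacy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that keeps overwriting its state can reread sensitive data indefinitely and remain differentially private. This is known for noisy gradient descent on smooth convex losses. We ask which other private computations can be carried out in this way, and show that all of them can. Every mechanism with finitely many outputs can be simulated by a server that receives only locally private bits, so that an adversary who copies the server's entire memory any prescribed number of times learns almost nothing beyond the output. The simulation uses no extra data and raises the privacy loss by an arbitrarily small amount. In a single pass over the data, by contrast, pure privacy for just two copies of the memory is known to be as restrictive as local privacy.

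We also nearly determine the number of iterations required. The model limits neither memory nor computation, yet the answer is governed by formula size. Up to a factor of the input length, a predicate of formula size $s$ needs $s^{\Omega(1)}$ iterations, and $s^{O(\log\log s)}$ suffice. The upper bound combines von Neumann's noisy formulas with Wald's sequential test. The lower bound shows that an algorithm whose pairs of iterates reveal only its answer can be parallelized to logarithmic depth.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The most accurate algorithms in differential privacy (DP) assume a trusted curator who stores the whole dataset~\cite{DMNS06}. The local model removes the curator by requiring the entire exchange with the users to be private, at a large cost in accuracy~\cite{KLNRS11,CSS12}. Iterative training algorithms lie between the two. They keep a state, read a record, and overwrite the state. Most of these states are never seen again, but a few may get out, as saved checkpoints or through a breach.

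Overwriting has a privacy benefit, which Feldman, Mironov, Talwar and Thakurta named privacy amplification by iteration~\cite{FMTT18}. Altschuler and Talwar~\cite{AT22} showed how large it can be. For $\NSGD$ with smooth convex losses on a bounded domain, the privacy loss of the last iterate is bounded independently of the number of iterations. Their bound holds from any initialization, so it applies between any two checkpoints. By composition, a fixed number of checkpoints are jointly private however long the algorithm runs.

They ask whether something similar holds without convexity, and for other iterative algorithms. We take up the broadest form of this question.

\begin{question}\label{q:what}
Which private computations can be performed by an iterative algorithm whose checkpoints are private too?
\end{question}

\begin{question}\label{q:time}
How many iterations does such an algorithm need?
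\end{question}

We answer Question~\ref{q:what} completely, and Question~\ref{q:time} up to a $\log\log$ factor in the exponent. Earlier work is described in \S\ref{ssec:prev}, the results in \S\ref{ssec:cont}, and the proof ideas in \S\ref{ssec:tech}.

\subsection{Previous approaches and limitations}\label{ssec:prev}

\paragraph*{Positive results that are tied to one update rule.} The bounds of~\cite{CYS21,YS22,AT22,BSA24} use the fact that a small gradient step on a smooth convex loss does not increase distances. Convergent bounds also exist for some non-convex losses, with a much worse dependence on the parameters~\cite{AD23,CL25}. For other non-convex losses, hiding the iterates gives no amplification~\cite{Ann24}. These works analyze noisy gradient methods, and leave open what a different iteration could achieve. Moreover, the guarantee that they give for $q$ checkpoints through composition degrades with $q$.

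\paragraph*{General models that allow only one pass.} Pan-privacy~\cite{DNPRY10} permits any update rule and asks that the state be private under intrusions. It has been studied for algorithms that read each record once, and there it is severely limited. With one intrusion, counting distinct elements incurs polynomial error~\cite{MMNW11}. Selecting the most common of $d$ attributes takes $\Omega(\sqrt d)$ samples~\cite{CU21}, against $O(\log d)$ for a curator~\cite{MT07}. The result closest to our setting is due to Amin, Joseph and Mao~\cite[Theorem 1]{AJM20}: with \emph{two} intrusions, pure pan-privacy is equivalent to sequentially interactive local privacy. So in one pass, protecting every pair of iterates is as hard as protecting all of them at once.

\subsection{Contributions}\label{ssec:cont}

An \emph{iterative algorithm} cycles through a dataset $x\in\cX^n$, updating its state from one record at a time. A \emph{checkpoint} is a copy of the entire state. We say that the algorithm has \emph{leakage $\gamma$ against $q$ checkpoints} if a fake execution, generated from the output alone, reproduces the joint law of the output and any $q$ checkpoints up to a factor $e^{\pm\gamma}$. Formal definitions are in \S\ref{sec:prelim}. Write $N=n\log_2|\cX|$ for the length of the dataset in bits.

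\begin{theorem}[Informal statement of main result: the power and the cost of private iteration]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] Let $M$ be an $\eps$-DP mechanism with finitely many outputs. For every $q$ and every $\gamma>0$, there is an iterative algorithm whose output has exactly the law of $M(x)$, and which has leakage $\gamma$ against $q$ checkpoints. In particular, the output and any $q$ checkpoints are jointly $(\eps+2\gamma)$-DP. The algorithm sees the data only through randomized-response bits. Every other mechanism has such an implementation after an arbitrarily small change in total variation.
\item[(ii)] Let $f$ be a predicate of formula size $s\ge4$. Let $T(f)$ be the number of iterations needed to release $f(x)$, flipped with probability $1/10$, with leakage $1$ against two checkpoints. Then
\[
\frac{s^{\Omega(1)}}{2N}\;\le\;T(f)\;\le\;n\cdot s^{O(\log\log s)}.
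\]
\end{itemize}
\end{theorem}

Part (i) says that a server trusted only to follow the protocol and to forget is as powerful as a curator. Additional checkpoints are paid for in iterations, while the privacy loss stays fixed. Part (ii) holds for each individual $f$, and its lower bound applies to algorithms with unlimited memory and computing power. The formal statements are Theorems~\ref{thm:ub} and~\ref{thm:lb}.

For example, fix $\eps$, $q$ and $\gamma$. The exponential mechanism over $d$ models, with arbitrary $\{0,1\}$-valued losses, then runs in $(nd)^{O(\log\log nd)}$ iterations (Example~\ref{ex:depth}). This solves selection with $O(\log d)$ samples. In the other direction, if every polynomial-time private mechanism could be implemented in polynomially many iterations, then every problem in $\mathsf P$ would have polynomial-size formulas.

\begin{remark}[The same cost arises under ordinary DP]\label{rem:dp}
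Small leakage is a stronger demand than DP, but formula size governs the cost under either one. Group the records into pairs, and ask for the fraction of pairs that satisfy a predicate $f$. Any algorithm that estimates this fraction and keeps every two checkpoints $1$-DP needs $\size(f)^{\Omega(1)}/(2N)$ iterations (Theorem~\ref{thm:lb}(b)). Theorem~\ref{thm:ub} nearly matches this. For almost all predicates on $d$-bit records, either the dataset or the running time must be exponentially large in $d$.
\end{remark}

\paragraph*{Discussion of extensions.}
\begin{itemize}
\item \underline{Small leakage.} The exponent in our upper bound grows like $\log(1/\gamma)$. This is necessary: a noisy parity of $n$ bits takes $n^{\Theta(\log(1/\gamma))}$ iterations once $\gamma\le1/\log n$ and $n$ is large (\S\ref{ssec:leak}).
\item \underline{Random order.} The records may be shuffled or sampled with replacement (\S\ref{ssec:order}).
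\item \underline{Other adversaries.} The checkpoints may be timed adaptively. The guarantee also transfers to R\'enyi DP and to any notion of adjacency (\S\ref{ssec:other}).
\end{itemize}

\paragraph*{Discussion of assumptions.}
\begin{itemize}
\item \underline{Forgetting.} The server must erase old states, nobody may record all the messages, and $q$ is fixed in advance. Some restriction of this kind is unavoidable. An algorithm whose iterates are all public is a local protocol, and even counting then has error $\Omega(\sqrt n)$~\cite{CSS12}.
\item \underline{Multiplicative leakage.} A non-negligible additive error would make the problem trivial. One could pick one of $m$ passes at random, store the data during that pass, compute the answer, and erase the data. Any $q$ fixed checkpoints miss that pass except with probability $q/m$. Our upper bound has no such error, and our main lower bound tolerates additive errors up to order $1/(nT)$.
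\item \underline{Overhead.} We do not optimize the constants in the exponents, and the algorithms are not practical as they stand.
\end{itemize}

\subsection{Techniques}\label{ssec:tech}

\paragraph*{Upper bound on iterations.} The first task is to produce a coin with a tiny bias toward $f(x)$. We evaluate a formula for $f$ depth-first, keeping every intermediate value extremely noisy. After each gate, majority votes restore the bias to its previous tiny level. This is von Neumann's construction~\cite{vN56}, except that we add the noise on purpose. A checkpoint sees only the values along and beside one root-to-leaf path. Any $q$ checkpoints are therefore a post-processing of a few independent and nearly fair coins, although the full computation uses a huge number of them.

The second task is to turn weak coins into a sample of $M(x)$. The server cannot draw the random seed of $M$ and then compute with it, because a checkpoint would expose the seed. Instead it generates each output bit as the exit side of a random walk whose steps are weak coins. We choose the drift so that the walk has the law of Wald's sequential test~\cite{Wald47}. The exit side is then a sufficient statistic, so the whole walk reveals nothing beyond the bit. Releasing a secret through slightly biased coins goes back to~\cite{LMR83}, and simulating a signal by a walk of weak signals is used in~\cite{BGPW13}.

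\paragraph*{Lower bound on iterations.} Compare the algorithm on $x$ with the algorithm on a fixed reference dataset. The likelihood ratio across a window of time is an average, over the state at its midpoint, of the product of the ratios for its two halves. This is the recursion in Savitch's theorem~\cite{Sav70}. Its branching factor would ordinarily be the number of states, which here is unbounded. However, privacy of two checkpoints bounds the ratio across \emph{every} window by a constant, so a constant expected number of sampled midpoints is enough. A Bernoulli factory, in the spirit of~\cite{NP05,HNP11}, converts the samples into a single bit with no accumulating error. After $\log_2T$ levels we have a formula of size $T^{O(1)}$.

\subsection{Other related work}

\paragraph*{Computing under leakage.} Private circuits~\cite{ISW03} tolerate an adversary who reads a few wires of a computation, and rely on secret shares in the unread wires. Our adversary reads the whole memory, so no share or key can be kept from it.

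\paragraph*{Information-theoretic views of circuits.} Karchmer and Wigderson~\cite{KW90} characterize circuit depth by communication. Protocols with very little memory are related to formula size in~\cite{PSS14}. Kushilevitz, Ostrovsky and Ros\'en~\cite{KOR99} characterize linear-size circuits by private multiparty protocols that use few random bits. Our characterization places no bound on the size of the state or on the randomness.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the model. The upper bound is proved in \S\ref{sec:ub} and the lower bound in \S\ref{sec:lb}. Extensions are in \S\ref{sec:ext}, and open problems are in \S\ref{sec:disc}. One analytic lemma is proved in Appendix~\ref{app:factory}.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation.} The set $\cX$ is finite, with $|\cX|\ge2$. A \emph{sign} is an element of $\{\pm1\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $P\approx_{\gamma,\delta}Q$ if $P(E)\le e^\gamma Q(E)+\delta$ and $Q(E)\le e^\gamma P(E)+\delta$ for every event $E$. We write $P\approx_\gamma Q$ when $\delta=0$. Both relations are preserved by post-processing. A mechanism $M$ is $(\eps,\delta)$-DP if $M(x)\approx_{\eps,\delta}M(x')$ whenever $x$ and $x'$ differ in one record.

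\subsection{Iterative algorithms and checkpoints}

An \emph{iterative algorithm} has a countable state space and a fixed initial state $S_0$. At time $t\ge1$ it draws $S_t$ from a law that depends only on $t$, on $S_{t-1}$, and on the record $x_i$ with $i\equiv t\pmod n$. Some states are \emph{terminal}: they are absorbing and carry an output $Y$. The algorithm \emph{takes $T$ iterations} if, on every dataset, the expected time to reach a terminal state is at most $T$.

The algorithm is \emph{$(\eps,\delta)$-DP against $q$ checkpoints} if $(S_{t_1},\dots,S_{t_q},Y)$ is $(\eps,\delta)$-DP for all times $t_1,\dots,t_q$. This is pan-privacy against $q$ intrusions~\cite{DNPRY10,AJM20}, without the restriction to one pass. We will achieve the following stronger property.

\begin{defin}[Implementation with small leakage]\label{def:leak}
An iterative algorithm \emph{implements $M$ with leakage $\gamma$ against $q$ checkpoints} if the following hold.
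\begin{itemize}
\item[(a)] On every dataset $x$, its output $Y$ has the law of $M(x)$.
\item[(b)] There is a randomized map from an output $Y$ to a sequence of states $(\tilde S_t)_{t\ge0}$, not depending on $x$, such that for all $x$ and all $t_1,\dots,t_q$,
\[
(S_{t_1},\dots,S_{t_q},Y)\approx_\gamma(\tilde S_{t_1},\dots,\tilde S_{t_q},Y).
\]
\end{itemize}
\end{defin}

\begin{lemma}[Small leakage preserves DP]\label{lem:transfer}
If $M$ is $(\eps,\delta)$-DP, then such an implementation is $(\eps+2\gamma,e^\gamma\delta)$-DP against $q$ checkpoints.
\end{lemma}
\begin{proof}
Let $P_x$ and $\tilde P_x$ be the laws of the two sides in (b). The second is a post-processing of $M(x)$. So for adjacent $x,x'$,
\[
P_x(E)\le e^\gamma\tilde P_x(E)\le e^\gamma\big(e^\eps\tilde P_{x'}(E)+\delta\big)\le e^{\eps+2\gamma}P_{x'}(E)+e^\gamma\delta.\qedhere
\]
\end{proof}

\subsection{Formulas}

A \emph{formula} is a binary tree. Each leaf computes an arbitrary sign-valued function of one record, and each internal node computes an arbitrary function $\{\pm1\}^2\to\{\pm1\}$ of its children. Its size is its number of leaves. For a predicate $f:\cX^n\to\{\pm1\}$, let $\size(f)$ and $\depth(f)$ be the least size and the least depth of a formula for $f$. When the records are bits, these are the usual measures over the full binary basis. We use two classical facts; see~\cite{Juk12}.

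\begin{lemma}[Facts about formulas]\label{lem:formulas}
\leavevmode
\begin{itemize}
\item[(a)] (Spira.) Every predicate satisfies $\depth(f)\le C\log\size(f)$.
\item[(b)] There is a universal constant $a$ such that every symmetric function of $m$ signs has a formula of size at most $m^a$.
\end{itemize}
\end{lemma}

\subsection{The depth of a mechanism}

Encode the output of $M$ as $k$ signs. For each prefix $v$ of length less than $k$, let $p_v(x)$ be the probability that the next sign is $+1$, given that the output begins with $v$. If $v$ is impossible under $x$, then $p_v(x)$ may be specified freely.

\begin{defin}[Depth and nondegeneracy]
The mechanism $M$ has \emph{depth at most $h$} if, for all $v$ and all real $u$, the predicate ``$p_v(x)>u$'' has depth at most $h$. It is \emph{$\beta$-nondegenerate}, for $\beta\in(0,1/2]$, if each $p_v$ either is constant or takes values in $[\beta,1-\beta]$.
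\end{defin}

Every mechanism has depth $O(N)$, by disjunctive normal form. Every $\eps$-DP mechanism is $\beta$-nondegenerate for some $\beta>0$, because its support does not depend on $x$ and there are finitely many datasets. Any other mechanism becomes $\beta$-nondegenerate if each $p_v$ is clamped to $[\beta,1-\beta]$. Clamping does not increase the depth, and it moves the output law by at most $k\beta$ in total variation. Our running time depends on $\beta$ only through a factor $\log(1/\beta)$.

\begin{example}[Standard mechanisms are shallow]\label{ex:depth}
Fix a constant $\eps$.
\begin{itemize}
\item[(a)] Let $g:\cX^n\to\{0,\dots,2^k-1\}$ have sensitivity one. Release $g(x)+Z$, where $\Prob[Z=z]\propto e^{-\eps|z|}$ on the integers, clamped to the same range and written with the most significant bit first. This family has monotone likelihood ratios, so each $p_v$ is a nondecreasing function of $g(x)$. The depth is therefore at most that of the predicates ``$g(x)\ge j$''. This is $O(\log N)$ for the number of distinct elements, and $\depth(f)+O(\log n)$ for the count in Remark~\ref{rem:dp}. In both cases $\log(1/\beta)=O(n)$.
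\item[(b)] Let $\cX=\{0,1\}^d$, and output $j$ with probability proportional to $z^{\sum_ix_{ij}}$ for a fixed rational $z\in(1,e^{\eps/2}]$. After clearing denominators, the weights are $O(n)$-bit integers, and each of their bits is a symmetric function of $n$ input bits. Each test $p_v(x)>u$ compares two integer multiples of sums of weights, with multipliers of $O(n+\log d)$ bits. Iterated addition, multiplication and comparison have logarithmic depth. So the mechanism has depth $O(\log nd)$, and $\log(1/\beta)=O(n+\log d)$.
\end{itemize}
\end{example}

\section{Upper bound on iterations}\label{sec:ub}

\begin{theorem}[Universality of private iteration]\label{thm:ub}
Let $M$ be a $\beta$-nondegenerate mechanism on $\cX^n$ with $k$-bit outputs and depth at most $h$, where $h\ge1$. For every $q\ge1$ and $\gamma\in(0,1]$, there is an iterative algorithm that implements $M$ with leakage $\gamma$ against $q$ checkpoints and takes
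\[
T\le n\,k\log(1/\beta)\cdot\Big(\frac{2qh}{\gamma}\Big)^{Ch}
\]
iterations. It accesses the data only through single bits, each of which is a $(\gamma/q)$-DP function of one record.
\end{theorem}

Together with Lemmas~\ref{lem:transfer} and~\ref{lem:formulas}(a), this gives Theorem~\ref{thm:main}(i) and the upper bound in Theorem~\ref{thm:main}(ii). The two ingredients of the proof are developed in \S\ref{ssec:coin} and \S\ref{ssec:walk}, and combined in \S\ref{ssec:ubproof}. Throughout, $\theta\in(0,1/2]$ is a parameter chosen at the end, and
\[
\rho:=\frac{1+\theta}{1-\theta},\qquad\lambda:=\log\rho\in[2\theta,3\theta].
\]
Any two random signs with means in $[-\theta,\theta]$ have laws related by $\approx_\lambda$.

\subsection{Evaluating a formula without learning its intermediate values}\label{ssec:coin}

A \emph{noisy tree} is a rooted tree in which each node has at most three children and produces a random sign. Each leaf is labeled by an index $i$ and a function $\ell:\cX\to\{\pm1\}$, and produces an independent sign of mean $\theta\,\ell(x_i)$. This is randomized response, which the owner of $x_i$ can perform. Each internal node applies a data-independent randomized function to the signs of its children, using fresh randomness.

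\begin{lemma}[Weak coin for a formula]\label{lem:tree}
There is an integer $r\le1+\log_{4/3}(2/\theta)$, depending only on $\theta$, with the following property. Every predicate $f$ of depth at most $h$ has a noisy tree of height $H:=h(r+1)$, with exactly $(2\cdot3^r)^h$ leaves, such that for every $x$:
\begin{itemize}
\item[(a)] the sign at the root has mean exactly $\theta f(x)$;
\item[(b)] the sign at every node has mean in $[-\theta,\theta]$.
\end{itemize}
\end{lemma}
\begin{proof}
Pad the formula to a complete binary tree of depth $h$, and induct on $h$. The case $h=0$ is a single leaf.

Now let $f=G(f_1,f_2)$, and let $A_1,A_2$ be the root signs of independent trees for $f_1,f_2$. View $G$ as a multilinear polynomial. The squares of its four coefficients sum to $1$, so their absolute values sum to at most $2$. Hence $G(A_1/\theta,A_2/\theta)$ has absolute value at most $2/\theta^2$. By independence, its mean is $f(x)$. Add a node that produces a sign with conditional mean $\frac{\theta^2}{2}G(A_1/\theta,A_2/\theta)$. This sign has mean $\mu_0f(x)$, where $\mu_0:=\theta^2/2$.

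The majority of three independent signs of mean $\mu_jf(x)$ has mean $\mu_{j+1}f(x)$, where $\mu_{j+1}:=(3\mu_j-\mu_j^3)/2$. We have $\mu_{j+1}\ge\frac43\mu_j$ as long as $\mu_j\le1/2$. Let $r$ be the first index with $\mu_r\ge\theta$. Place $r$ layers of majority gates on top of $3^r$ independent copies of the tree built so far. At the top gate, also multiply by an independent sign of mean $\theta/\mu_r$. Then (a) and (b) hold.
\end{proof}

The algorithm evaluates this tree depth-first, reading one leaf in each pass over the data. As soon as all children of a node are available, it computes the sign of that node and erases theirs. We call the signs currently stored the \emph{stack}. The next lemma is the source of the privacy amplification. Its bound depends on the height of the tree rather than on the number of leaves.

\begin{lemma}[A few stacks reveal little]\label{lem:spine}
Fix $q'\ge1$ times during the evaluation. For any two datasets, the joint laws of the root sign and the stacks at these times are related by $\approx_{q'(2H+1)\lambda}$.
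\end{lemma}
\begin{proof}
For each of the $q'$ times, take the path from the root to the leaf read most recently, or to the first leaf if none has been read. Call the union of these paths the \emph{spine}. Let the \emph{frontier} consist of the leaves on the spine, together with the nodes off the spine whose parents are on it. The frontier has at most $q'(2H+1)$ nodes.

The subtrees below distinct frontier nodes are disjoint, so the frontier signs are independent. By Lemma~\ref{lem:tree}(b), their joint laws under any two datasets are related by $\approx_{q'(2H+1)\lambda}$. The signs on the spine, including the root, are obtained from the frontier signs by a data-independent randomized map.

Finally, consider a node on the stack other than the root. The subtree of its parent contains both a leaf that has been read and a leaf that has not. The leaves of a subtree are read consecutively, so this subtree contains the leaf read most recently. The parent is thus on the spine, and the node is on the spine or the frontier. The claim follows by post-processing.
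\end{proof}

\subsection{Sampling a bit from weak coins}\label{ssec:walk}

Set $B:=\lceil\log(1/\beta)/\lambda\rceil$ and $\beta_0:=1/(1+\rho^B)$, so that $\beta_0<\beta$. For $p\in[\beta,1-\beta]$ and an integer $w$, define
\[
\pi:=\frac{p-\beta_0}{1-2\beta_0}\in(0,1),\qquad m_w(p):=\frac{\pi\rho^w-(1-\pi)}{\pi\rho^w+(1-\pi)}\in(-1,1).
\]
The function $m_w$ is continuous and strictly increasing.

\begin{lemma}[A walk that reveals only its exit side]\label{lem:walk}
Start a walk at $0$ and stop it at $\pm B$. From position $w$, let it take a $\pm1$ step with mean $\theta\,m_w(p)$. Then:
\begin{itemize}
\item[(a)] the expected number of steps is at most $B/\theta$;
\item[(b)] given the exit side, the law of the whole path does not depend on $p$;
\item[(c)] the walk exits at $+B$ with probability exactly $p$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw a sign $Z$ that is $+1$ with probability $\pi$, and then take independent steps of mean $\theta Z$. By Bayes' rule, the mean of $Z$ given a path that ends at $w$ is $m_w(p)$. So this walk has the law in the statement. Wald's identity shows that $\theta$ times the expected number of steps equals the mean of $Z$ times the final position. This is at most $B$, which proves (a).

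A given path with $j$ steps that ends at $w\in\{\pm B\}$ has probability
\[
\Big(\frac{1-\theta^2}{4}\Big)^{j/2}\Big(\pi\rho^{w/2}+(1-\pi)\rho^{-w/2}\Big).
\]
The factor that involves $p$ depends on the path only through $w$, which proves (b). Reflection matches the paths ending at $B$ with those ending at $-B$, and preserves their length. The probability of ending at $B$ is therefore
\[
\frac{\pi\rho^{B/2}+(1-\pi)\rho^{-B/2}}{\rho^{B/2}+\rho^{-B/2}}=\pi(1-\beta_0)+(1-\pi)\beta_0=p.\qedhere
\]
\end{proof}

The sign $Z$ exists only in this proof. The algorithm never draws it, so no checkpoint can contain it.

\subsection{Proof of Theorem~\ref{thm:ub}}\label{ssec:ubproof}

\subsubsection*{Step 1: The algorithm}

The algorithm builds its output one sign at a time. Let $v$ be the prefix built so far. If $p_v$ is constant, the next sign is drawn directly, without reading any data. Otherwise the algorithm sets $w=0$ and repeats the following \emph{round} until $|w|=B$. It then appends the sign of $w$ to $v$.
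\begin{enumerate}
\item Draw $u$ uniformly from $[-1,1]$. Let $f$ be the predicate on datasets $z$ that equals $+1$ exactly when $m_w(p_v(z))>u$. Store $f$ and discard $u$.
\item Evaluate the noisy tree for $f$ on the data.
\item Add the root sign to $w$, and erase $f$ and the stack.
\end{enumerate}
Since $m_w$ is increasing, $f$ is a threshold of $p_v$ and has depth at most $h$. So Lemma~\ref{lem:tree} applies. The state is $(v,w,f,\text{stack})$, and it takes finitely many values. We will use two features of this design. The law of $f$ given $(v,w)$ does not depend on the data. Also, every round lasts exactly $n(2\cdot3^r)^h$ iterations.

\subsubsection*{Step 2: The law of the output}

Averaging over $u$ gives $\E f(x)=m_w(p_v(x))$. The root sign thus has mean $\theta\,m_w(p_v(x))$, and $w$ performs the walk of Lemma~\ref{lem:walk}. By part (c) of that lemma, the next output sign is $+1$ with probability $p_v(x)$. Hence $Y$ has exactly the law of $M(x)$.

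Let $\Pi$ be the list of the root signs of all rounds, together with the signs drawn directly. It determines $Y$, and it determines $(v,w)$ at all times. By Lemma~\ref{lem:walk}(b), applied to each output sign, the law of $\Pi$ given $Y$ does not depend on $x$.

\subsubsection*{Step 3: Bounding the leakage}

Fix an arbitrary dataset $x^\circ$. The fake execution is generated from $Y$ as follows. First draw $\Pi$ from its law given $Y$. Then fill in each round independently, by running it on $x^\circ$ from the values $(v,w)$ given by $\Pi$, conditioned on producing the root sign given by $\Pi$. The conditioning event has probability at least $(1-\theta)/2$.

By Step 2, $\Pi$ has the same law in the real and the fake execution. It therefore suffices to compare them given $\Pi$. The real rounds interact only through $(v,w)$. Given $\Pi$, they too are independent, and each is a round on $x$ conditioned on its root sign. Since all rounds have equal length, the checkpoint times determine which rounds are observed. Unobserved rounds contribute nothing to the likelihood ratio.

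Consider a round that contains $q'\ge1$ checkpoints. The predicate $f$ has the same law under $x$ and $x^\circ$. By Lemma~\ref{lem:spine}, the two joint laws of $f$, the observed stacks and the root sign are related by $\approx_{q'(2H+1)\lambda}$. Conditioning on the root sign costs one more $\lambda$. Multiplying over the observed rounds bounds the total leakage by
\begin{equation}\label{eq:leak}
q(2H+2)\lambda.
\end{equation}

\subsubsection*{Step 4: Choosing the parameters}

We have $H\le Ch\log(2/\theta)$ and $\lambda\le3\theta$. So~\eqref{eq:leak} is at most $C_0\,qh\sqrt\theta$ for a universal constant $C_0\ge2$. Take $\theta:=(\gamma/(C_0qh))^2$. The leakage is then at most $\gamma$. Each leaf bit is $\lambda$-DP, and $\lambda\le\gamma/q$.

The expected number of rounds is at most $kB/\theta\le Ck\log(1/\beta)/\theta^2$. Each round lasts $n(2\cdot3^r)^h\le n\theta^{-Ch}$ iterations. Substituting the value of $\theta$ gives the stated bound on $T$. \qed

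\section{Lower bound on iterations}\label{sec:lb}

The lower bound needs only two checkpoints, and it allows a small additive error.

\begin{theorem}[Formula size bounds the number of iterations]\label{thm:lb}
Suppose that an iterative algorithm on $\cX^n$ takes $T\ge1$ iterations, and that one of the following holds.
\begin{itemize}
\item[(a)] For a predicate $f:\cX^n\to\{\pm1\}$, the algorithm outputs $f(x)$ with probability at least $0.9$. Whenever $f(x)=f(x')$, the laws of any two checkpoints under $x$ and $x'$ are related by $\approx_{2,\delta}$, where $\delta\le c/T$.
\item[(b)] The number $n$ is even. For a predicate $f:\cX^2\to\{\pm1\}$, whenever the values $f(x_{2j-1},x_{2j})$ agree for all $j$, the algorithm outputs their common value with probability at least $0.9$. It is $(1,\delta)$-DP against two checkpoints, where $\delta\le c/(nT)$.
\end{itemize}
Then $\size(f)\le(2TN)^C$, and hence $\depth(f)\le C\log(2TN)$.
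\end{theorem}

An algorithm as in Theorem~\ref{thm:main}(ii) satisfies (a) with $\delta=0$, which gives the lower bound there. For the last claim of Remark~\ref{rem:dp}, note that there are at most $(C2^{|\cX|})^s$ formulas of size $s$ on two records, and $2^{|\cX|^2}$ predicates. So almost all predicates have size $\Omega(|\cX|)$.

\subsection{Private iterations have small formulas}

Set $\Lambda:=4e^4$ and $K:=16\Lambda$. Fix a smooth nondecreasing function $\chi:[0,\infty)\to[0,2\Lambda]$ with
\[
\chi(y)=y\ \text{ for }y\le\Lambda,\qquad\chi(y)\le y\ \text{ for all }y.
\]
For instance, integrate a smooth cutoff that equals $1$ on $[0,\Lambda]$ and vanishes beyond $2\Lambda$.

We will represent a number $y$ by a random sign of mean $y/K$. Multiplying two independent such signs loses a factor $K$. The next lemma, proved in Appendix~\ref{app:factory}, recovers that factor.

\begin{lemma}[Amplifier]\label{lem:factory}
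There is a random formula $\mathsf A$, on a random number of input signs, with the following properties. Its expected size is a finite universal constant. If its inputs are independent signs of mean $y/K^2$, where $y\in[0,K^2]$, then its output has mean exactly $\chi(y)/K$.
\end{lemma}

\begin{prop}[Parallelizing a private iteration]\label{prop:shallow}
Consider an iterative algorithm, a time $\tau$ that is a power of two, and a set of states $E$. Let $p(x):=\Prob_x[S_\tau\in E]$. Fix a dataset $x^\circ$, and call $x$ \emph{close} if the laws of $(S_s,S_t)$ under $x$ and $x^\circ$ are related by $\approx_{2,\delta}$ for all $s<t\le\tau$. Then there is a random formula $F$, of expected size at most $(2\tau)^C$, such that
\[
K\,\E F(x)\le p(x)\ \text{ for all }x,\qquad K\,\E F(x)\ge p(x)-6\tau\delta\ \text{ for all close }x.
\]
\end{prop}

\begin{proof}
\underline{Likelihood ratios.} A \emph{window} is a dyadic interval $I=(s,t]\subseteq(0,\tau]$. Let $P_I^x(\sigma,\sigma')$ be the probability, on dataset $x$, of moving from state $\sigma$ at time $s$ to state $\sigma'$ at time $t$. Call $(\sigma,\sigma')$ \emph{feasible} for $I$ if $\Prob_{x^\circ}[S_s=\sigma,S_t=\sigma']>0$. For feasible pairs, define
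\[
R_I(\sigma,\sigma'):=P_I^x(\sigma,\sigma')\big/P_I^{x^\circ}(\sigma,\sigma').
\]
This is a function of $x$. If $I$ is a single step, it depends on one record only.

If $I$ has halves $I_1$ and $I_2$, let $\zeta$ be the state at the midpoint, drawn under $x^\circ$ given the endpoints $\sigma,\sigma'$. Its law is $P_{I_1}^{x^\circ}(\sigma,\zeta)P_{I_2}^{x^\circ}(\zeta,\sigma')/P_I^{x^\circ}(\sigma,\sigma')$. It is supported exactly on the states that make both halves feasible. By the Chapman--Kolmogorov equation,
\begin{equation}\label{eq:ck}
\E_\zeta\big[R_{I_1}(\sigma,\zeta)\,R_{I_2}(\zeta,\sigma')\big]\le R_I(\sigma,\sigma').
\end{equation}
This is an inequality because the left side omits the infeasible midpoints.

\medskip\noindent\underline{Construction.} For a single step, let $V_I:=\min\{R_I,\Lambda\}$. For a longer window, let
\[
V_I(\sigma,\sigma'):=\chi\Big(\E_\zeta\big[V_{I_1}(\sigma,\zeta)\,V_{I_2}(\zeta,\sigma')\big]\Big).
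\]
All these values lie in $[0,2\Lambda]$, so the argument of $\chi$ is at most $4\Lambda^2\le K^2$.

We build random formulas $F_I(\sigma,\sigma')$ whose mean on every $x$ is $V_I(\sigma,\sigma')/K$. For a single step, draw $u$ uniformly from $[-1,1]$, and use the leaf that equals $+1$ exactly when $V_I/K>u$. For a longer window, draw $\mathsf A$ from Lemma~\ref{lem:factory}. For each input of $\mathsf A$, independently draw a midpoint $\zeta$, and substitute the product of independent copies of $F_{I_1}(\sigma,\zeta)$ and $F_{I_2}(\zeta,\sigma')$. None of these random choices depends on $x$. For each fixed $x$, the inputs of $\mathsf A$ are independent signs of mean $\E_\zeta[V_{I_1}V_{I_2}]/K^2$, so the output has mean $V_I/K$.

Each level multiplies the maximum expected size by at most $2\,\E\size(\mathsf A)$, and there are $\log_2\tau$ levels. To define $F$, draw $\sigma$ from the law of $S_\tau$ under $x^\circ$. Use $F_{(0,\tau]}(S_0,\sigma)$ if $\sigma\in E$, and a uniformly random constant otherwise. Then $F$ has the claimed expected size, and
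\begin{equation}\label{eq:top}
K\,\E F(x)=\sum_{\sigma\in E}\Prob_{x^\circ}[S_\tau=\sigma]\;V_{(0,\tau]}(S_0,\sigma),
\end{equation}
where the sum is over states of positive probability.

\medskip\noindent\underline{Upper estimate.} Since $\chi(y)\le y$, induction with~\eqref{eq:ck} gives $V_I\le R_I$. Hence~\eqref{eq:top} is at most $p(x)$ for every $x$.

\medskip\noindent\underline{Lower estimate.} Call a path of states \emph{tame on $I$} if, for every window $J\subseteq I$, its endpoints on $J$ are feasible and satisfy $R_J\le\Lambda$. Let $W_I(\sigma,\sigma')$ be the probability on $x$ of moving from $\sigma$ to $\sigma'$ along a tame path, divided by $P_I^{x^\circ}(\sigma,\sigma')$. Then $W_I\le R_I\,\mathbf 1[R_I\le\Lambda]\le\Lambda$. In particular, $W_I\le V_I$ for single steps. For longer windows, the Markov property gives
\[
W_I=\mathbf 1[R_I\le\Lambda]\cdot\E_\zeta[W_{I_1}W_{I_2}].
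\]
By induction and the monotonicity of $\chi$,
\[
V_I\ge\chi\big(\E_\zeta[W_{I_1}W_{I_2}]\big)\ge\chi(W_I)=W_I.
\]
So~\eqref{eq:top} is at least $p(x)-\Prob_x[\text{the path is not tame on }(0,\tau]]$.

It remains to bound this probability when $x$ is close. Suppose that $P\approx_{2,\delta}Q$. The set $U=\{P>2e^2Q\}$ satisfies $P(U)\le e^2Q(U)+\delta\le P(U)/2+\delta$, so $P(U)\le2\delta$. By symmetry, the set $U'=\{Q>2e^2P\}$ has $Q(U')\le2\delta$, and hence $P(U')\le\delta$. For a window $I=(s,t]$, apply the first bound to $(S_s,S_t)$ and the second to $S_s$. Except with probability $3\delta$ under $x$, the endpoints $(\sigma,\sigma')$ are feasible and
\[
R_I(\sigma,\sigma')=\frac{\Prob_x[S_s=\sigma,S_t=\sigma']}{\Prob_{x^\circ}[S_s=\sigma,S_t=\sigma']}\cdot\frac{\Prob_{x^\circ}[S_s=\sigma]}{\Prob_x[S_s=\sigma]}\le(2e^2)^2=\Lambda.
\]
There are fewer than $2\tau$ windows, so a union bound finishes the proof.
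\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

We may assume that $f$ is not constant. Let $\tau\in[20T,40T)$ be a power of two, and let $E$ be the set of terminal states with output $+1$. By Markov's inequality, $p(x)\ge0.85$ when the required output is $+1$. When the required output is $-1$, we have $p(x)\le0.1$.

In each case we will find a random formula $F$, of expected size at most $(2\tau)^C$, such that
\begin{equation}\label{eq:gap}
\E F(z)-\E F(z')\ge\frac1{2Kn}\qquad\text{whenever }f(z)=+1\text{ and }f(z')=-1.
\end{equation}
This suffices. Take $m=\lceil Cn^2N\rceil$ independent copies of $F$, and compare their average with the midpoint of the gap. By Hoeffding's inequality and a union bound over at most $2^N$ inputs, the result equals $f$ everywhere with probability at least $3/4$. By Lemma~\ref{lem:formulas}(b) and Markov's inequality, it has size at most $4m^a(2\tau)^C$ with probability at least $3/4$. Some outcome has both properties.

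\medskip\noindent\underline{Case (a).} Apply Proposition~\ref{prop:shallow} with any $x^\circ\in f^{-1}(+1)$. Every $x\in f^{-1}(+1)$ is close, so $K\,\E F(x)\ge0.8$ if $c$ is small enough. Every other $x$ has $K\,\E F(x)\le0.1$. This gives~\eqref{eq:gap}.

\medskip\noindent\underline{Case (b).} A \emph{context} $\omega$ selects one of the $n/2$ pairs and fixes the records in all the other pairs. Let $p_\omega(z)$ be the value of $p$ when $z\in\cX^2$ is placed in the selected pair.

Let $\mu_+$ and $\mu_-$ be any laws on $f^{-1}(+1)$ and $f^{-1}(-1)$. Start with all pairs drawn independently from $\mu_-$, and switch them to $\mu_+$ one at a time. The mean of $p$ rises by at least $0.75$ over $n/2$ switches. Hence some context satisfies $\E_{\mu_+}p_\omega-\E_{\mu_-}p_\omega\ge1/n$. By the minimax theorem, there is a law on contexts such that
\[
\E_\omega\big[p_\omega(z)-p_\omega(z')\big]\ge1/n\qquad\text{whenever }f(z)=+1\text{ and }f(z')=-1.
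\]
Two datasets with the same context differ in at most two records. The laws of any two checkpoints under them are thus related by $\approx_{2,(1+e)\delta}$. Apply Proposition~\ref{prop:shallow} with any $x^\circ$ that has context $\omega$, and replace the leaves that read the fixed records by constants. If $c$ is small enough, this gives a random formula $F_\omega$ on $\cX^2$ with
\[
p_\omega(z)-\frac1{2n}\le K\,\E F_\omega(z)\le p_\omega(z)\qquad\text{for all }z.
\]
Drawing $\omega$ at random gives~\eqref{eq:gap}. \qed

\section{Extensions}\label{sec:ext}

\subsection{Small leakage}\label{ssec:leak}

One might hope that reducing the leakage to $\gamma$ costs only a fixed power of $1/\gamma$. The next result rules this out. The mechanism in it has depth $\lceil\log_2n\rceil$, so for $\gamma\le1/\log n$ the bound matches Theorem~\ref{thm:ub} up to the constant in the exponent.

\begin{theorem}[The dependence on the leakage is optimal]\label{thm:parity}
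Let $\gamma\le10^{-4}$, and let $n$ exceed a universal constant. On $x\in\{\pm1\}^n$, let $M$ output a sign of mean $\gamma\prod_ix_i$. Every implementation of $M$ with leakage $\gamma$ against two checkpoints takes $T\ge n^{c\log(1/\gamma)}$ iterations.
\end{theorem}
\begin{proof}
The output laws on any two datasets are related by $\approx_{3\gamma}$. By Definition~\ref{def:leak}, the laws of any two checkpoints are then related by $\approx_{5\gamma}$. Define $R_I$ as in Proposition~\ref{prop:shallow}, now for arbitrary intervals $I$. For all $x$ and all feasible endpoints, $|\log R_I|\le10\gamma$, and so
\begin{equation}\label{eq:small}
|R_I-1|\le\alpha/2,\qquad\text{where }\alpha:=40\gamma\le1/4.
\end{equation}
The possible paths are the same on all datasets. Hence~\eqref{eq:ck} holds with equality, and so does its analog for any number of subintervals.

Let $\cC_D$ be the set of functions on $\{\pm1\}^n$ of the form $\sum_{j\ge1}g_j$, where $g_j$ is a polynomial of degree at most $jD$ with $\|g_j\|_\infty\le\alpha^j$. This set is closed under averaging and under multiplication by constants in $[-1,1]$. Let $m:=\lfloor\alpha^{-1/2}\rfloor$, which is at least $\gamma^{-1/4}$. We claim that $R_I-1\in\cC_{5^\ell}$ whenever $I$ has length $m^\ell$.

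For $\ell=0$, the claim follows from~\eqref{eq:small}, since one step reads one bit. For the inductive step, let $D=5^{\ell-1}$. Then $R_I$ is an average of products of $m$ factors $1+g$ with $g\in\cC_D$. Expand the products, and collect the terms whose indices $j$ add up to $i$. There are at most $m^i$ such terms. We obtain $R_I-1=\sum_{i\ge1}G_i$, where $G_i$ has degree at most $iD$ and $\|G_i\|_\infty\le(m\alpha)^i\le\alpha^{i/2}$.

Now set $g'_j:=G_{5j-4}+\dots+G_{5j}$, which has degree at most $5jD$. For $j\ge2$,
\[
\|g_j'\|_\infty\le2\alpha^{(5j-4)/2}\le2\alpha^{j+1}\le\alpha^j.
\]
For $j=1$ we use privacy again. By~\eqref{eq:small}, $\|g_1'\|_\infty\le\alpha/2+\sum_{j\ge2}2\alpha^{j+1}\le\alpha$. This proves the claim.

Let $\ell$ be the least integer with $m^\ell\ge2T/\gamma$. Let $\varphi(x)$ be the mean output at time $m^\ell$, counting non-terminal states as $0$. By Markov's inequality, $\varphi$ is uniformly within $\gamma/2$ of $\gamma\prod_ix_i$. So its Fourier coefficient on $\prod_ix_i$ is at least $\gamma/2$. By the claim, $\varphi$ is a constant plus an element of $\cC_{5^\ell}$. If $5^\ell<n$, that coefficient would be at most $\sum_{j\ge2}\alpha^j\le2\alpha^2<\gamma/2$. Therefore $\ell\ge\log_5n$, and
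\[
T\ge\frac\gamma2\,m^{\ell-1}\ge\frac\gamma2\,(1/\gamma)^{(\log_5n-1)/4}.\qedhere
\]
\end{proof}

\subsection{Random order}\label{ssec:order}

Suppose that the indices of the records are shuffled in each epoch, or are sampled uniformly with replacement, and that the algorithm sees the current index. Cut the sequence of indices into consecutive blocks, ending each block as soon as all $n$ indices have appeared in it. Read one leaf in each block. The blocks depend on neither the data nor the algorithm's random choices. After conditioning on the sequence of indices, the proof of Theorem~\ref{thm:ub} applies unchanged. Shuffling costs nothing, and sampling with replacement multiplies the running time by at most $1+\log n$.

\subsection{Other adversaries}\label{ssec:other}

Suppose that the adversary chooses each checkpoint time after seeing the earlier checkpoints. Fix its random coins. Each possible view then determines the times at which it was taken, and its probability is that of seeing those states at those fixed times. The bound in Definition~\ref{def:leak} is pointwise and uses one fake execution for all choices of times. So it holds for adaptive adversaries as well.

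The construction makes no reference to adjacency. Lemma~\ref{lem:transfer} therefore applies to any notion of it, including user-level privacy with many records per user. For R\'enyi DP of order $\alpha>1$, the relations $P\approx_\gamma\tilde P$ and $Q\approx_\gamma\tilde Q$ give
\[
\sum P^\alpha Q^{1-\alpha}\le e^{(2\alpha-1)\gamma}\sum\tilde P^\alpha\tilde Q^{1-\alpha}.
\]
The R\'enyi privacy loss of the view thus exceeds that of $M$ by at most $\gamma(2\alpha-1)/(\alpha-1)$.

\section{Discussion}\label{sec:disc}

Several questions remain open.
\begin{itemize}
\item \underline{Exactly polynomial overhead?} At constant leakage, our bounds $s^{\Omega(1)}$ and $s^{O(\log\log s)}$ do not meet. The extra factor arises because all levels of the stack share one privacy budget. We do not know whether it is needed, even for parity.
\item \underline{Practical algorithms?} Our construction uses nothing about a mechanism except its depth. Is there a simple iteration for selection or for the sparse vector technique, with overhead comparable to that of $\NSGD$?
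\item \underline{Computational privacy?} Theorem~\ref{thm:lb} relies on statistical closeness. Can cryptography give polynomial overhead for deep computations, even though every checkpoint exposes the server's keys?
\item \underline{Contractive iterations?} The analysis of~\cite{AT22} needs contractions, which our majority gates are not. Which mechanisms can be implemented by contractive noisy iterations alone?
\end{itemize}

\appendix
\section{Deferred proof of Lemma~\ref{lem:factory}}\label{app:factory}

Let $\|\cdot\|$ be the supremum norm on $[-1,1]$. We use two classical results from approximation theory; see~\cite{DL93}. Markov's polynomial inequality states that $\|Q'\|\le m^2\|Q\|$ for polynomials $Q$ of degree at most $m$. Jackson's theorem implies that, for every $A$, a smooth function on $[-1,1]$ is within $O(m^{-A})$ of some polynomial of degree at most $m$.

\medskip\noindent\underline{Estimating a polynomial without bias.} Let $\hat\mu$ be the average of $m^4$ independent signs of mean $\mu$. For a polynomial $Q$ of degree at most $m$, set $(\mathcal BQ)(\mu):=\E\,Q(\hat\mu)$. This is again a polynomial of degree at most $m$. By Taylor's theorem and two applications of Markov's polynomial inequality,
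\[
\|\mathcal BQ-Q\|\le\frac{\|Q''\|}{2m^4}\le\frac12\|Q\|.
\]
So $\mathcal B$ is invertible on these polynomials, and its inverse has norm at most $2$. That is, for each polynomial $\Delta$ of degree at most $m$ there is a polynomial $Q$ with $\E\,Q(\hat\mu)=\Delta(\mu)$ for all $\mu$, and $\|Q\|\le2\|\Delta\|$.

\medskip\noindent\underline{Expanding the target.} Let $\psi(\mu):=\chi(K^2\mu)/K$ on $[0,1]$, extended to an odd function on $[-1,1]$. It is smooth, because it is linear near $0$, and $\|\psi\|\le2\Lambda/K=1/8$. Let $a$ be the constant of Lemma~\ref{lem:formulas}(b). For $m_j:=2^jm_0$, choose polynomials $P_j$ of degree at most $m_j$ with $\|P_j-\psi\|\le Cm_j^{-4a-1}$. Put $\Delta_0:=P_0$, and $\Delta_j:=P_j-P_{j-1}$ for $j\ge1$. Then $\psi=\sum_j\Delta_j$. Set $\pi_j:=2\|\Delta_j\|$. If $m_0$ is a large enough constant, then $\sum_j\pi_j\le1$.

\medskip\noindent\underline{The formula.} Let $Q_j$ be the estimator for $\Delta_j$ constructed above, so that $\|Q_j\|\le\pi_j$. Choose $j$ with probability $\pi_j$, and draw $u$ uniformly from $[-1,1]$. Let $\mathsf A$ be a smallest formula for the symmetric function of $m_j^4$ signs that equals $+1$ exactly when $Q_j(\hat\mu)/\pi_j>u$. With the remaining probability, let $\mathsf A$ be a uniformly random constant.

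On inputs of mean $\mu$, the output has mean $\sum_j\Delta_j(\mu)=\psi(\mu)$. For $\mu=y/K^2$, this is $\chi(y)/K$. The expected size is at most $1+\sum_j\pi_jm_j^{4a}$, which is finite because $\pi_j\le Cm_j^{-4a-1}$ for $j\ge1$. \qed

\end{document}
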